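# The Exact Trade-off Between Bits and Accuracy in Distributed Least Squares with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for learning with compressed messages usually restrict the algorithm and let an adversary choose both the compressor and the loss. They do not say what the best compressor and algorithm can achieve on ordinary data. We answer this question exactly for linear regression with Gaussian data, in the limit of high dimension and many workers.

Suppose there are $\alpha$ samples per parameter and the noise variance is $\sigma^2$. If each worker sends $b$ bits per coordinate per round, the smallest achievable risk after $t$ rounds is $1/\tau_t$, where $\tau_0=1$ and
$$\tau_{t+1}=\tau_t+(1-4^{-b})\Big(1+\frac{\alpha\tau_t}{1+\sigma^2\tau_t}-\tau_t\Big).$$
The lower bound allows arbitrary encoders, unlimited local computation and a free downlink. A message-passing algorithm, DAMPER, attains it. We also give the optimal trade-off in closed form when the number of rounds is unlimited. In particular, computing the ridge solution to relative squared error $\epsilon$ at condition number $\kappa$ takes $\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\log_2\frac1\epsilon+O(1)$ bits per coordinate per worker.

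## 1 Introduction

Compression shortens the messages of a distributed learning algorithm, but it also increases the number of rounds. Huang, Chen, Yin and Yuan [1] quantified the second effect for smooth non-convex problems. They showed that a $\delta$-contractive compressor can inflate the deterministic term of the convergence rate by $1/\delta$, and that their algorithm NEOLITHIC loses little more. Convex analogues followed [2, 3].

These results involve three choices. The compressor is the worst member of its class. The algorithm is zero-respecting or linear-span. The local losses are pieces of a chain designed to be hard. A practitioner, however, chooses the compressor, may use any encoding, and often holds identically distributed data. This leads to the following question.

*On independent and identically distributed data, what accuracy can be reached with a given number of bits, if the compressor and the algorithm are both designed optimally?*

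We study least squares with Gaussian features, the design used in the first experiment of [1]. Even for this model, we know of no published bound that prevents an interactive protocol from working with $O(\log(1/\epsilon))$ bits per coordinate per worker at every condition number. We determine the whole trade-off.

**Table 1.** Lower bounds with $d$ parameters, $T$ rounds, accuracy $\epsilon$ and condition number $\kappa$. Other parameters are suppressed.

| Reference | Algorithms covered | Instances | Bound |
|---|---|---|---|
| [1] | zero-respecting, worst compressor | worst-case non-convex | rate $\Omega(1/\sqrt{nT}+1/(\delta T))$ |
| [2] | linear-span, worst compressor | worst-case strongly convex | $\Omega(\delta^{-1}\sqrt\kappa\log\frac1\epsilon)$ rounds |
| [6] | all | worst-case quadratics | $\Omega(d\log\frac1\epsilon)$ bits per worker |
| [9–11] | all | random data | order $d$ bits per worker |
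| [18] | first-order, uncompressed | Gaussian design | exact risk after $T$ iterations |
| **Theorems 1–3** | **all, with fixed message lengths** | **Gaussian design** | **exact risk for every budget of bits and rounds** |

### 1.1 Main Results

- We prove a lower bound on the risk for every budget of bits and rounds (Theorem 1), and for every total budget with unlimited rounds (Theorem 2). It places no structural condition on the compressor or the algorithm.
- We give an algorithm that attains both bounds (Theorem 3). Optimal compression to $b$ bits per coordinate has exactly the effect of damping the optimal uncompressed recursion by $\delta=1-4^{-b}$.
- We obtain the rate–distortion function in closed form (Corollary 1). The slowdown $1/\delta$ and the factor $\sqrt\kappa$ are both unavoidable on homogeneous random data, and neither disappears as workers are added (Corollary 2).

All results are asymptotic: first the dimension grows, and then the number of workers.

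### 1.2 Related Works

**Lower bounds in optimization.** The bounds in [1–4] concern restricted algorithms and prescribed compressors. Bit complexity for unrestricted protocols goes back to Tsitsiklis and Luo [5]. Korhonen and Alistarh [6] treat many workers and leave the dependence on $\kappa$ open. Bounds quadratic in $d$ are known for worst-case regression with multiplicative error [7] and for one-way protocols [8]. The factor $\sqrt\kappa\log(1/\epsilon)$ is known to be necessary when one counts matrix–vector products; see [29]. Lin, Kostina and Hassibi [15] obtain sharp results for quantized gradient methods with one worker.

**Distributed estimation.** Order-wise bounds under communication constraints appear in [9–12]. From Barnes, Han and Özgür [11] we take the use of the van Trees inequality together with additivity of Fisher information over workers. Oohama [13] solved the Gaussian CEO problem, in which the quality of each worker's observation is fixed. In regression that quality improves as the shared estimate improves. Controlling this feedback for an arbitrary protocol is our main task. Our entropy-power recursion comes from data-rate-limited control [14].

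**Message passing.** Approximate message passing (AMP) is described by state evolution [16, 17] and is optimal among first-order methods [18, 19]. The closest algorithmic work is multi-processor AMP with lossy compression [20, 21], which optimizes coding rates within an AMP scheme. It gives no converse for general protocols. Our algorithm combines AMP with the difference compression of EF21 [22] and of the FCC module in [1].

## 2 Problem Setup

**Data model.** There are $n$ workers with $m$ samples each. We fix $\alpha,\sigma>0$ and let the dimension $d$ satisfy $nm/d\to\alpha$ as $m\to\infty$.

**Assumption 1 (Gaussian regression).** Worker $i$ holds $X_i\in\mathbb R^{m\times d}$ and $y_i=X_i\theta+\sigma w_i$. Here $\theta\sim\mathcal N(0,I_d)$, $w_i\sim\mathcal N(0,I_m)$, and the entries of $X_i$ are $\mathcal N(0,1/d)$, all independent.

Write $X,y,w$ for the stacked data. The training problem is
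$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac n2\|X_ix-y_i\|^2+\frac{\sigma^2}2\|x\|^2 .$$
Its solution is $x^\star=\mathbb E[\theta\mid X,y]$. Hence the output $\hat x$ of any algorithm satisfies
$$\mathbb E\|\hat x-\theta\|^2=\mathbb E\|\hat x-x^\star\|^2+\mathbb E\|x^\star-\theta\|^2. \tag{1}$$
Minimizing the statistical error is therefore equivalent to minimizing the optimization error. By the Marchenko–Pastur law, the limiting condition number of the Hessian is
$$\kappa=\frac{\sigma^2+(1+\sqrt\alpha)^2}{\sigma^2+(1-\sqrt\alpha)^2}.$$
For $\alpha<1$ this refers to the row space of $X$.

**Algorithm class.** We charge only for messages from the workers to the server.

**Definition 1 (Algorithm class).** In each round, each worker sends a bit string that is an arbitrary measurable function of its data, all messages of earlier rounds, and shared or private randomness. The lengths are fixed in advance. They may differ between workers and rounds, and may be zero. The output is any function of the messages and the shared randomness.

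The class $\mathcal A(b_1,\dots,b_T)$ consists of the $T$-round algorithms that send at most $ndb_t$ bits in total in round $t$. The class $\mathcal A(R)$ consists of the algorithms that send at most $ndR$ bits overall, in any number of rounds.

Workers see all earlier messages, so lower bounds for these classes cover both unidirectional and bidirectional compression.

**Performance measure.** The optimal risk of a class is
$$D(\mathcal A)=\inf_{A\in\mathcal A}\ \frac1d\,\mathbb E\|\hat x_A-\theta\|^2 .$$
This is also the excess squared prediction error on a new sample. We write $\liminf^*$ for $\liminf_{n\to\infty}\liminf_{m\to\infty}$ and define $\limsup^*$ likewise. When the two agree we write $\lim^*$.

**The precision map.** Define
$$g(\tau)=\frac{\tau}{1+\sigma^2\tau},\qquad F(\tau)=1+\alpha g(\tau).$$
On $[0,\infty)$ the map $F$ is increasing, concave, bounded and $\alpha$-Lipschitz. It has a unique fixed point $\tau_\star>1$. The Marchenko–Pastur law gives $\mathbb E\|x^\star-\theta\|^2/d\to1/\tau_\star$.

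## 3 Lower Bounds

### 3.1 A Prescribed Number of Rounds

Given $b_1,\dots,b_T>0$, set
$$\delta_t=1-4^{-b_t},\qquad \tau_0=1,\qquad \tau_t=(1-\delta_t)\tau_{t-1}+\delta_tF(\tau_{t-1}). \tag{2}$$

**Theorem 1 (Prescribed rounds).** Under Assumption 1 (proof in Appendix A),
$$\liminf{}^*\,D(\mathcal A(b_1,\dots,b_T))\ \ge\ 1/\tau_T .$$

**Consistency with previous works.** For $T=1$, (2) is the formula for a Gaussian CEO problem [13] with many weak observers and total signal-to-noise ratio $\alpha/(1+\sigma^2)$. As $b_t\to\infty$, it becomes the state evolution $\tau_t=F(\tau_{t-1})$ of Bayes-optimal AMP. For this model, the optimality of AMP among first-order methods [18] thus extends to arbitrary local computation with messages of $O(d)$ bits.

### 3.2 An Unlimited Number of Rounds

An algorithm might use very short messages and a number of rounds that grows with $d$. To cover this case, let $\tau(R)$ solve
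$$\tau'(R)=2\ln2\,\big(F(\tau(R))-\tau(R)\big),\qquad \tau(0)=1. \tag{3}$$

**Theorem 2 (Unlimited rounds).** Under Assumption 1, for every $R>0$ (proof in Appendix A),
$$\liminf{}^*\,D(\mathcal A(R))\ \ge\ 1/\tau(R).$$

**Idea of the proofs.** The server's precision is limited by how much the messages reveal about the scores $X_i^\top w_i/\sigma$. Worker $i$ does not know $w_i/\sigma$. It knows only its posterior mean $u_i$, which changes as the others speak. We establish three facts.

1. If the server's precision is $\tau$, then $\|u_i\|^2/m$ is on average at most $g(\tau)$.
2. The messages reveal almost nothing about the remainder $X_i^\top(w_i/\sigma-u_i)$.
3. Each change in $u_i$ adds an almost independent Gaussian vector to $X_i^\top u_i$, whatever was sent before.

So every protocol must describe a Gaussian random walk online, and the walk advances only as the server learns. The entropy power inequality then gives (2).

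## 4 DAMPER: An Optimal Algorithm

### 4.1 The Compressor

The compressor $Q_b$ sends $\lfloor bd\rfloor$ bits. On input $a$, it spends $\lceil\log_2(d+1)\rceil$ bits on the integer $\ell$ nearest to $\min\{\|a\|,d\}$. The remaining bits index a shared codebook of independent uniform unit vectors. The sender picks the codeword $c$ maximizing $c\cdot a$, and the output is
$$Q_b(a)=\sqrt\delta\,\ell\, c,\qquad\delta=1-4^{-b}.$$
Each call uses a new codebook. The following Gaussian description of spherical codes is known; see [23].

**Lemma 1 (Compressor property).** Suppose that $\|a\|=O_P(\sqrt d)$. There is $\Gamma\sim\mathcal N(0,I_d)$, independent of $a$ and of everything generated before the codebook, such that (proof in Appendix B.1)
$$Q_b(a)=\delta a+\sqrt{\delta(1-\delta)}\,\frac{\|a\|}{\sqrt d}\,\Gamma+o_P(\sqrt d).$$

In particular, $\|Q_b(a)-a\|^2=(1-\delta)\|a\|^2+o_P(d)$. So $\delta$ is the contraction parameter of [1].

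### 4.2 The Algorithm

DAMPER stands for **d**amped **a**pproximate **m**essage **p**assing with **e**ncoded **r**esiduals.

> **Algorithm 1 (DAMPER).** Compute $\tau_t$ from (2). Initialize $x_0=o_0=0$, $h_{i,0}=0$ and $\bar u_{i,0}=0$.
>
> **For** $t=0,\dots,T-1$, with $b=b_{t+1}$ and $\delta=\delta_{t+1}$:
>
> *On all workers in parallel:*
> 1. Form the corrected residual $u_{i,t}=g(\tau_t)\,(y_i-X_ix_t+\bar u_{i,t}/\tau_t)$.
> 2. Send $c_{i,t}=Q_b(X_i^\top u_{i,t}-h_{i,t})$.
> 3. Set $h_{i,t+1}=h_{i,t}+c_{i,t}$ and $\bar u_{i,t+1}=(1-\delta)\bar u_{i,t}+\delta u_{i,t}$.
>
> *On the server:*
>
> 4. Set $o_{t+1}=(1-\delta)o_t+\delta\alpha g(\tau_t)x_t$.
> 5. Broadcast $x_{t+1}=\big(o_{t+1}+\sum_ih_{i,t+1}\big)/\tau_{t+1}$.
>
> **Output** the projection of $x_T$ onto the ball of radius $2\sqrt d$.

**Theorem 3 (DAMPER is optimal).** The risk of Algorithm 1 has $\lim^*$ equal to $1/\tau_T$ (proof in Appendix B.2). Consequently,
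$$\lim{}^*D(\mathcal A(b_1,\dots,b_T))=\frac1{\tau_T},\qquad \lim{}^*D(\mathcal A(R))=\frac1{\tau(R)} .$$

The next two statements concern these limits. They are proved in Appendix B.3.

**Corollary 1 (Rate–distortion function).** For $1<\tau<\tau_\star$, the number of bits per coordinate per worker that is necessary and sufficient for risk $1/\tau$ is
$$R=\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\log_2\frac{\tau_\star-1}{\tau_\star-\tau}+\frac{(\sqrt\kappa-1)^2}{8\sqrt\kappa}\log_2\frac{1+\sigma^2\tau_\star\tau}{1+\sigma^2\tau_\star}.$$

**Corollary 2 (Optimization error).** Let $\epsilon=\mathbb E\|\hat x-x^\star\|^2/\mathbb E\|x^\star\|^2$.

1. With unlimited rounds, reaching $\epsilon$ takes $\frac{(\sqrt\kappa+1)^2}{8\sqrt\kappa}\log_2\frac1\epsilon+O(1)$ bits per coordinate per worker.
2. With $b$ bits per coordinate in each of $T$ rounds and $\delta=1-4^{-b}$, the optimal error is
$$\epsilon=\Theta\Big(\Big(1-\frac{4\delta\sqrt\kappa}{(\sqrt\kappa+1)^2}\Big)^{T}\Big).$$

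The implicit constants depend only on $\alpha,\sigma$ and, in part 2, on $b$.

**Remark 1 (How much compression saves).** Let $\epsilon\to0$ and then $\kappa\to\infty$. The best algorithm with $b$ bits per coordinate per round uses $2b\ln2/(1-4^{-b})$ times the minimum number of bits. This ratio is about $44.4$ for $b=32$, $1.85$ for $b=1$, and $1.09$ for $b=1/8$.

**Remark 2 (Repeated compression).** The FCC module of [1] refines a fixed vector for $k$ rounds. In (2), this is one step with $\delta$ replaced by $1-(1-\delta)^k$. Since $F$ is strictly increasing, updating the vector after every round is strictly better when $k\ge2$.

**Remark 3 (Samples versus bits).** As $\sigma\to0$, (3) becomes $\tau'=2\ln2\,(1+(\alpha-1)\tau)$. For $\alpha>1$ the risk decays like $4^{-(\alpha-1)R}$, so surplus samples make each bit more effective. At $\alpha=1$ the risk is $1/(1+2R\ln2)$, although the pooled data determine $\theta$.

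## 5 Conclusion

For high-dimensional Gaussian regression with many workers, one scalar recursion describes the best that any compressor and algorithm can do. The factor $1/\delta$ that [1] found for the worst compressor and loss also governs the best compressor on random data.

We have not determined the trade-off for a fixed small number of workers, or for message lengths that depend on the data. The optimal compressor also uses an exponentially large codebook. It is natural to ask whether (3), with the appropriate state evolution map, also holds for logistic regression and phase retrieval.

## Appendix A. Lower Bounds

Information is measured in nats. We examine an algorithm at checkpoint rounds $0=t_0<t_1<\dots<t_K$, where $t_K$ is its last round and $K$ does not depend on $n$ or $d$. We use the following conventions.

- Constants $C$ depend only on $\alpha,\sigma,K$.
- The symbols $O_n(\cdot)$ and $o_d(1)$ refer to $d\to\infty$ with all other parameters fixed.
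- A term is $o_*(1)$ if its absolute value is at most $\varepsilon_n+o_d(1)$, where $\varepsilon_n\to0$ depends on neither the algorithm nor the worker.

We take $n$ large enough that $m\le d$. Then $\|X_i\|_{\rm op}$ has bounded moments of every order, and exceeds $3$ with probability at most $e^{-d/2}$.

### A.1 Smoothing and Side Information

The risk is an average, so we may fix the algorithm's randomness. We then put back randomness of a specific form.

Let $\eta\in(0,1)$ and $\rho=\sqrt{1-\eta^2}$. Call an algorithm *$\eta$-smoothed* if worker $i$ draws an independent copy $X_i'$ of $X_i$, and its messages are deterministic functions of $(\rho X_i+\eta X_i',\,y_i)$ and the earlier messages.

**Lemma 2 (Smoothing).** Let $\eta$ be small and $\sigma_\eta^2=\rho^2\sigma^2-\eta^2$. Suppose a deterministic algorithm has risk $D$ at noise level $\sigma$. Then an $\eta$-smoothed algorithm with the same message lengths has risk at most $D+O(\eta)+o_d(1)$ at noise level $\sigma_\eta$. The constant in $O(\eta)$ depends only on $\alpha,\sigma$.

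*Proof.* Project the output onto the ball of radius $2\sqrt d$. This increases the risk by at most $o_d(1)$ and gives the loss a bounded second moment.

Given data at noise level $\sigma_\eta$, run the algorithm on $\tilde X_i=\rho X_i+\eta X_i'$ and $\tilde y_i=y_i/\rho$. We can write $X_i=\rho\tilde X_i+\eta X_i''$, where $X_i''$ is an independent copy of $\tilde X_i$. So, given $(\theta,\tilde X)$, the entries of $\tilde y-\tilde X\theta$ are independent centered Gaussians with variance $\sigma^2(1+s)$, where
$$s=\frac{\eta^2(\|\theta\|^2/d-1)}{\rho^2\sigma^2}\ge-\frac12 .$$
The Kullback–Leibler divergence of $(\theta,\tilde X,\tilde y)$ from the model at noise level $\sigma$ is
$$\frac{nm}2\,\mathbb E[s-\ln(1+s)]\le\frac{nm}2\,\mathbb Es^2=O(\eta^4).$$
By Pinsker's inequality the total variation distance is $O(\eta^2)$. By Cauchy–Schwarz the two risks differ by $O(\eta)$. ∎

Both $\tau_T$ and $\tau(R)$ are continuous in $\sigma$. It therefore suffices to prove Theorems 1 and 2 for $\eta$-smoothed algorithms, for each fixed $\eta$ and each noise level. We consider such an algorithm from now on.

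For the analysis, introduce $V=\sqrt\lambda\,\theta+\Gamma_0$, where $\Gamma_0$ is an independent standard Gaussian vector and $\lambda$ is chosen below. The algorithm ignores $V$. Let $\Pi_t$ consist of $V$ and all messages up to round $t$, and put
$$Z_i=(X_i,y_i,X_i'),\qquad W_i=(\theta,V,(Z_j)_{j\ne i}),\qquad \phi_i=w_i/\sigma .$$
We use two standard facts.

**(F1)** Given $(\theta,\Pi_t)$, the variables $Z_1,\dots,Z_n$ are independent. Indeed, they are independent given $(\theta,V)$, and fixing the messages imposes a separate condition on each of them.

**(F2)** Call a finite list $A$ of random variables a *conversation* for worker $i$ if each entry is a function of the earlier entries and one of $Z_i,W_i$. Then
$$I(Z_i;W_i\mid A)\le I(Z_i;W_i)=I(Z_i;\theta)\le\tfrac m2\ln(1+\sigma^{-2}).$$
The first inequality follows entry by entry from the chain rule, as in [28].

The server's uncertainty is measured by
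$$M_t=\tfrac1d\operatorname{tr}\operatorname{Cov}(\theta\mid\Pi_t),\qquad\mu_t=\mathbb E[1/M_t].$$
We have $\mu_0=1+\lambda$. Since $\mathbb E[M_{t+1}\mid\Pi_t]\le M_t$, Jensen's inequality shows that $\mu_t$ is nondecreasing. It also shows that the risk is at least $1/\mu_{t_K}$.

When worker $i$ composes its message in round $t_k$, its information is contained in $\mathcal F_{i,k}=\sigma(Z_i,\Pi_{t_k-1})$. For $1\le k\le K$ define
$$\Sigma_{i,k}=\operatorname{Cov}(\theta\mid\mathcal F_{i,k}),\qquad u_{i,k}=\mathbb E[\phi_i\mid\mathcal F_{i,k}],\qquad a_{i,k}=\tfrac1m\mathbb E\|u_{i,k}\|^2,$$
$$\gamma_{i,k}=\tfrac1d\,\mathbb E\big\|\mathbb E[\theta\mid\mathcal F_{i,k}]-\mathbb E[\theta\mid\Pi_{t_k-1}]\big\|^2 .$$
Set $u_{i,0}=0$ and $a_{i,0}=0$. The next lemma is the usual pinning argument; compare [26].

**Lemma 3 (Side information).** There is $\lambda\in[0,n^{-1/2}]$ such that, for all $k$, we have $\frac1n\sum_i\gamma_{i,k}\le C/\sqrt n$, and, for all $i,k$,
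$$\mathbb E\|\Sigma_{i,k}\|_F^2+\mathbb E\|X_i\Sigma_{i,k}\|_F^2+\mathbb E\|X_i\Sigma_{i,k}X_i^\top\|_F^2=O_n(d).$$

*Proof.* Let $S$ be any variable such that $(\theta,S)$ is independent of $\Gamma_0$, and let $\Sigma=\operatorname{Cov}(\theta\mid S,V)$. The Gaussian channel identities (see [25, 26]) state that
$$\frac{d}{d\lambda}I(\theta;V\mid S)=\tfrac12\mathbb E\operatorname{tr}\Sigma,\qquad\frac d{d\lambda}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2 .$$
The second identity gives $\int_0^\infty\mathbb E\|\Sigma_{i,k}\|_F^2\,d\lambda\le d$.

Now let $S$ be the messages sent before round $t_k$. The first identity and (F2) give
$$\frac d2\int_0^{\lambda}\gamma_{i,k}\,d\lambda'=I(\theta;V\mid S)-I(\theta;V\mid S,Z_i)=I(Z_i;V\mid S)\le Cm.$$
Sum each bound over $i$ and $k$, draw $\lambda$ uniformly from $[0,n^{-1/2}]$, and apply Markov's inequality to both sums. This proves the claims for $\gamma_{i,k}$ and $\Sigma_{i,k}$.

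The factors $X_i$ cost a constant when $\|X_i\|_{\rm op}\le3$. The complementary event is exponentially unlikely, and all quantities have polynomially bounded moments. ∎

### A.2 The Precision of the Server

**Lemma 4 (Van Trees inequality).** For every $t$,
$$\mu_t\le1+\lambda+\frac1d\sum_{i=1}^n\mathbb E\big\|\mathbb E[X_i^\top\phi_i\mid W_i,\Pi_t]\big\|^2 .$$

*Proof.* Given $V$ and all the $Z_i$, the vector $\theta$ is Gaussian. The negative gradient of its log-density is
$$\Psi=\theta-\sqrt\lambda\,\Gamma_0-\sum_iX_i^\top\phi_i .$$
Gaussian integration by parts gives $\mathbb E[(\theta-\mathbb E[\theta\mid\Pi_t])\cdot\Psi\mid\Pi_t]=d$.

In this identity we may replace $\Psi$ by
$$\bar\Psi=\mathbb E[\Psi\mid\theta,\Pi_t]=\theta-\sqrt\lambda\,\Gamma_0-\sum_iS_i,\qquad S_i=\mathbb E[X_i^\top\phi_i\mid\theta,\Pi_t].$$
Conditional Cauchy–Schwarz yields $1/M_t\le\mathbb E[\|\bar\Psi\|^2\mid\Pi_t]/d$.

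By (F1), $\mathbb E[S_i\cdot S_j]=\mathbb E[X_i^\top\phi_i\cdot X_j^\top\phi_j]=0$ for $i\ne j$. Each $S_i$ is also uncorrelated with $\theta$ and $\Gamma_0$. Hence
$$\mathbb E\|\bar\Psi\|^2=(1+\lambda)d+\sum_i\mathbb E\|S_i\|^2.$$
Conditioning on $W_i$ in place of $\theta$ can only increase the last terms. ∎

### A.3 What a Worker Knows About Its Noise

Without communication, the next lemma is the relation between the estimation errors of $\theta$ and $X\theta$ proved in [24]. We show that it survives $O_n(d)$ bits of interaction.

**Lemma 5 (Size of the residual).** For $1\le k\le K$,
$$\frac1n\sum_i\Big|a_{i,k}-\mathbb E\frac1{\sigma^2+M_{t_k-1}}\Big|=o_*(1).$$

*Proof.* Fix $i,k$ and drop these indices, so that $X=X_i$. Write $\Pi=\Pi_{t_k-1}$ and $M=M_{t_k-1}$.

(Step 1: the joint density.) Let $f_\pi(X,y)$ be the probability over $X'$ that the worker produces its messages in $\pi$ when fed the other messages in $\pi$. The density of $(\theta,X,y,\Pi)$ has the form
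$$e^{-d\|X\|_F^2/2}\,f_\pi(X,y)\,\nu_\pi(\theta)\,e^{-\|y-X\theta\|^2/(2\sigma^2)},$$
where $\nu_\pi$ is bounded by a multiple of the prior density. For fixed $(y,\pi)$, the function $f_\pi$ is either identically zero or smooth and positive in $X$.

Differentiating the Gaussian kernel shows that $\nabla_X\ln f_\pi$ is $d\rho/\eta$ times the mean of $X'$ conditioned on an event of probability $f_\pi$. A standard Gaussian vector conditioned on an event of probability $p$ has a mean of squared norm at most $2\ln(1/p)$. Therefore
$$\mathbb E\|\nabla_X\ln f_\Pi\|_F^2\le\frac{2d}{\eta^2}\,\mathbb E\ln\frac1{f_\Pi}=O_n(d^2). \tag{4}$$
The last step holds because $\mathbb E\ln(1/f_\Pi)$ is the entropy of the messages given $(X,y,W)$.

(Step 2: integration by parts.) Let $\langle\cdot\rangle$ denote averaging over $\theta$ given $(X,y,\Pi)$. Conditioning also on $X'$ does not change this posterior. Put $e=\theta-\langle\theta\rangle$. Since $\phi=(y-X\theta)/\sigma^2$, we have
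$$\phi-u=-Xe/\sigma^2. \tag{5}$$

Let $\Lambda=\int\nu_\pi(\theta)e^{-\|y-X\theta\|^2/(2\sigma^2)}d\theta$. Differentiation gives
$$\nabla_X\ln\Lambda=\langle\phi\theta^\top\rangle,\qquad\frac{\partial\Sigma}{\partial X_{aj}}=\langle ee^\top\phi_a\theta_j\rangle-\Sigma\langle\phi_a\theta_j\rangle.$$
Using a dot also for the Frobenius inner product, we obtain
$$\operatorname{div}_X(X\Sigma)+X\Sigma\cdot\nabla_X\ln\Lambda=m\langle e\cdot\theta\rangle+\langle(Xe\cdot\phi)(e\cdot\theta)\rangle .$$

Let $\omega=1/(\sigma^2+M)$, which depends only on $\Pi$. At fixed $(y,\pi)$, integrate the field $\omega X\Sigma$ by parts against $e^{-d\|X\|_F^2/2}f_\pi\Lambda$. The field and all resulting terms are integrable, by (4) and Gaussian moment bounds. We get
$$d\,\mathbb E[\omega\|Xe\|^2]=m\,\mathbb E[\omega\,e\cdot\theta]+\mathbb E[\omega(Xe\cdot\phi)(e\cdot\theta)]+\mathbb E[\omega X\Sigma\cdot\nabla_X\ln f_\Pi]. \tag{6}$$
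By Lemma 3 and (4), the last term is $O_n(d^{3/2})=md\cdot o_d(1)$.

(Step 3: concentration.) Let $E=e\cdot\theta/d-M$. Then
$$dE=\big(\|\theta\|^2-\mathbb E[\|\theta\|^2\mid\Pi]\big)-\langle\theta\rangle\cdot e+\big(\|\mathbb E[\theta\mid\Pi]\|^2-\|\langle\theta\rangle\|^2\big).$$
The first term has $L^2$ norm $O(\sqrt d)$. The second has second moment $\mathbb E[\langle\theta\rangle^\top\Sigma\langle\theta\rangle]=O_n(d^{3/2})$, by Lemma 3. The third has $L^1$ norm at most $2d\sqrt{\gamma_{i,k}}$.

Also $\|E\|_{L^4}\le C$. Hölder's inequality now gives
$$\|E\|_{L^2}\le\|E\|_{L^1}^{1/3}\|E\|_{L^4}^{2/3}\le C\gamma_{i,k}^{1/6}+o_d(1).$$

By (5), $\|Xe\cdot\phi\|_{L^2}\le Cm$ and $\langle Xe\cdot\phi\rangle=-\langle\|Xe\|^2\rangle/\sigma^2$. Divide (6) by $md$ and replace $e\cdot\theta/d$ by $M$. Since $\omega(1+M/\sigma^2)=\sigma^{-2}$, this yields
$$\Big|\frac{\mathbb E\|Xe\|^2}{\sigma^2m}-\mathbb E[\omega M]\Big|\le C\gamma_{i,k}^{1/6}+o_d(1).$$

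Finally, (5) gives $a_{i,k}=\sigma^{-2}-\mathbb E\|Xe\|^2/(\sigma^4m)$, and $(1-\omega M)/\sigma^2=\omega$. Thus $|a_{i,k}-\mathbb E\omega|\le C\gamma_{i,k}^{1/6}+o_d(1)$. Average over $i$, using concavity and Lemma 3. ∎

### A.4 New Directions Produce Fresh Gaussian Vectors

Fix a worker and drop its index. Let $G=\sqrt d\,X$, a standard Gaussian matrix, and let $c=3/\sigma$.

For $v\in\mathbb R^m$, let $\hat v$ be a nearest point in a fixed $n^{-1/2}$-net of the ball of radius $c$. Choose the net to avoid $0$ and to have at most $e^{Cm\ln n}$ points.

The next lemma plays the role that the zero-respecting assumption plays in [1].

**Lemma 6 (Freshness).** Let $A$ be a conversation. Let $v\in\mathbb R^m$ be a function of $(Z,W)$ with $\mathbb E\|v\|^8\le C$ and $\mathbb P(\|v\|>c)=o_d(1)$. Suppose that either

- (a) $A$ is empty, or
- (b) $I(G;A)=O_n(d)$ and $\mathbb E\big\|\mathbb E[vv^\top\mid Z,A]\big\|_F^2=o_d(1)$.

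Then, on an extension of the probability space, there is $\Gamma\sim\mathcal N(0,I_d)$ independent of $(A,W,\hat v)$ such that
$$\tfrac1d\,\mathbb E\big\|G^\top v-\|\hat v\|\,\Gamma\big\|^2=o_*(1).$$

*Proof.* In case (a) let $L=1$. In case (b) choose an integer $L$, independent of $d$, with $I(G;A)\le Lm$ for all large $d$.

Given $(Z,A)$, draw $L$ independent copies $(W^l,v^l)$ from the conditional law of $(W,v)$. Let $B=(A,(W^l,\hat v^l)_{l\le L})$. Conditional independence, (F2) and the size of the net give
$$I(G;B)\le I(G;A)+L\,I(Z;W,\hat v\mid A)\le CLm\ln n .$$

Talagrand's inequality [27] states that the squared quadratic Wasserstein distance from a law to the standard Gaussian is at most twice their Kullback–Leibler divergence. Apply it to the law of $G$ given $B$. We obtain a standard Gaussian matrix $\tilde G$, independent of $B$, with
$$\mathbb E\|G-\tilde G\|_F^2\le2I(G;B).$$

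For $l\ne l'$ we have $\mathbb E(v^l\cdot v^{l'})^2=\mathbb E\|\mathbb E[vv^\top\mid Z,A]\|_F^2=o_d(1)$. So with probability $1-o_d(1)$, the Gram matrix of $v^1,\dots,v^L$ has operator norm at most $2c^2$. On this event,
$$\sum_l\|(G-\tilde G)^\top v^l\|^2\le2c^2\|G-\tilde G\|_F^2 .$$
The complementary event contributes $d\cdot o_d(1)$ to the expectation, by Hölder's inequality and the moments of $\|G\|_{\rm op}$ and $\|\tilde G\|_{\rm op}$. Hence some fixed index $l$ satisfies
$$\mathbb E\|(G-\tilde G)^\top v^l\|^2\le Cm\ln n+d\cdot o_d(1).$$
Moreover, $\mathbb E\|\tilde G^\top(v^l-\hat v^l)\|^2\le Cd/n+d\cdot o_d(1)$.

The vector $\Gamma=\tilde G^\top\hat v^l/\|\hat v^l\|$ is standard Gaussian and independent of $B$. The tuple $(Z,A,W^l,v^l)$ has the law of $(Z,A,W,v)$, so the coupling transfers to the original variables. Since $m/d\to\alpha/n$, the normalized error is at most $C\ln n/n+o_d(1)$. ∎

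### A.5 Describing a Random Walk Online

The following is the entropy-power argument of [14], with random step sizes.

**Lemma 7 (Sequential coding).** Let $W$ be any random variable. For $k\le K$, suppose that:

- $\beta_k>0$ takes at most $e^{sd}$ values;
- $Y_k$ takes at most $e^{r_kd}$ values;
- $\Gamma_k\sim\mathcal N(0,I_d)$ is independent of $(W,\beta_{\le k},Y_{<k},\Gamma_{<k})$.

Let $\zeta_k=\sum_{j\le k}\beta_j\Gamma_j$. Every function $\hat\zeta$ of $(W,Y_{\le k})$ satisfies
$$\tfrac1d\,\mathbb E\|\zeta_k-\hat\zeta\|^2\ge e^{-2Ks}\sum_{j\le k}\mathbb E[\beta_j^2]\,e^{-2(r_j+\dots+r_k)} .$$

*Proof.* A law on $\mathbb R^d$ with differential entropy $h$ has entropy power $e^{2h/d}/(2\pi e)$. This is at most its variance per coordinate.

Conditioning on a variable with at most $e^{rd}$ values lowers the entropy by at most $rd$ on average. By Jensen's inequality, the expected entropy power afterwards is at least $e^{-2r}$ times its previous value. Adding an independent $\mathcal N(0,\beta^2I_d)$ vector raises the entropy power by at least $\beta^2$, by the entropy power inequality.

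Let $P_k$ be the entropy power of the conditional law of $\zeta_k$ given $(W,\beta_{\le k},Y_{\le k})$, with $P_0=0$. Condition on $\beta_k$, add $\beta_k\Gamma_k$, and then condition on $Y_k$. This gives
$$\mathbb EP_k\ge e^{-2r_k}\big(e^{-2s}\,\mathbb EP_{k-1}+\mathbb E\beta_k^2\big).$$
Iterating proves the claim. ∎

Let $r_{i,k}d$ be the length, in nats, of the messages of worker $i$ in rounds $t_{k-1}+1,\dots,t_k$.

**Lemma 8 (Contribution of one worker).** For all $i$ and $k$,
$$\frac1m\mathbb E\big\|\mathbb E[X_i^\top\phi_i\mid W_i,\Pi_{t_k}]\big\|^2\le\sum_{j\le k}(a_{i,j}-a_{i,j-1})\big(1-e^{-2(r_{i,j}+\dots+r_{i,k})}\big)+o_*(1).$$

*Proof.* Drop the index $i$. Let $Y_k$ be the worker's messages in rounds $t_{k-1}+1,\dots,t_k$. Then $(W,\Pi_{t_k})$ and $(W,Y_{\le k})$ determine each other. Put
$$v_k=(u_k-u_{k-1})/\sqrt m,\qquad\Delta_k=G^\top v_k,\qquad\xi_k=\sum_{j\le k}\Delta_j=G^\top u_k/\sqrt m .$$
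Martingale increments are orthogonal, so $\mathbb E\|v_k\|^2=a_k-a_{k-1}$.

Since $\|\phi\|/\sqrt m\to1/\sigma$ in every $L^p$, both $v_k$ and $(\phi-u_k)/\sqrt m$ satisfy the norm conditions of Lemma 6.

Round $\Delta_k$ to a nearest point $\hat\Delta_k$ of a $\sqrt{d/n}$-net of the ball of radius $3c\sqrt d$. The net can be taken to have $e^{O_n(d)}$ points, and $\mathbb E\|\Delta_k-\hat\Delta_k\|^2/d=o_*(1)$.

Let $A_1$ be empty, and for $k\ge1$ let
$$A_{k+1}=\big(\Pi_{t_k-1},\ \text{the worker's message in round }t_k,\ \hat v_{\le k},\ \hat\Delta_{\le k}\big).$$
This is a conversation, and $\sigma(Z,A_{k+1})=\mathcal F_k$. It consists of $V$, which is independent of $G$, and a variable with $e^{O_n(d)}$ values. Thus $I(G;A_{k+1})=O_n(d)$.

(Step 1: removing the unknown part of the noise.) For $v=(\phi-u_k)/\sqrt m$, (5) gives
$$\mathbb E[vv^\top\mid\mathcal F_k]=X\Sigma_kX^\top/(\sigma^4m). \tag{7}$$
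By Lemma 3, its expected squared Frobenius norm is $O_n(d/m^2)=o_d(1)$.

Apply Lemma 6(b) with $A=A_{k+1}$. The resulting vector $\|\hat v\|\Gamma$ has mean zero given $(W,\Pi_{t_k})$. So the left side of the present lemma equals
$$\tfrac1d\,\mathbb E\big\|\mathbb E[\xi_k\mid W,Y_{\le k}]\big\|^2+o_*(1). \tag{8}$$

(Step 2: coupling with a random walk.) For $k\ge2$, the vector $v_k$ is a conditional expectation of $(\phi-u_{k-1})/\sqrt m$ given $\mathcal F_k$. Hence $\mathbb E[v_kv_k^\top\mid\mathcal F_{k-1}]$ is dominated, in the positive semidefinite order, by the matrix (7) for $k-1$. Lemma 6(b) therefore applies to $(v_k,A_k)$. For $k=1$, Lemma 6(a) applies.

Set $\beta_k=\|\hat v_k\|$ and $H_k=(A_k,W,\hat v_k)$. For each $k$ we obtain a standard Gaussian $\Gamma_k$, independent of $H_k$, with
$$\tfrac1d\,\mathbb E\|\hat\Delta_k-\beta_k\Gamma_k\|^2=o_*(1).$$

These properties involve only the joint law of $(H_k,\hat\Delta_k,\Gamma_k)$. We may therefore realize $\Gamma_k$ as a function of $(H_k,\hat\Delta_k,U_k)$, where the $U_k$ are new independent uniform variables. Then $\Gamma_{<k}$ is a function of $(H_k,U_{<k})$, and $\Gamma_k$ is independent of this pair. So the hypotheses of Lemma 7 hold with $s=Cm\ln n/d=o_*(1)$.

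(Step 3: conclusion.) We have $\mathbb E\|\xi_k-\zeta_k\|^2/d=o_*(1)$ and $\mathbb E\beta_j^2=a_j-a_{j-1}+o_*(1)$. It follows that $\mathbb E\|\xi_k\|^2/d=a_k+o_*(1)$.

Lemma 7 and the triangle inequality in $L^2$ give
$$\tfrac1d\,\mathbb E\big\|\xi_k-\mathbb E[\xi_k\mid W,Y_{\le k}]\big\|^2\ge\sum_{j\le k}(a_j-a_{j-1})e^{-2(r_j+\dots+r_k)}-o_*(1).$$
Subtracting this from $\mathbb E\|\xi_k\|^2/d$ bounds (8) as claimed. ∎

### A.6 Proofs of Theorems 1 and 2

Suppose that $\frac1n\sum_ir_{i,k}\le r_k$. Let $\bar a_0=0$ and $\bar a_k=g(\mu_{t_k-1})$, which is a nondecreasing sequence. Since $1/(\sigma^2+M)=g(1/M)$ and $g$ is concave, Lemma 5 gives
$$\tfrac1n\sum_i(a_{i,k}-\bar a_k)_+=o_*(1).$$

The weights $1-e^{-2(r_{i,j}+\dots+r_{i,k})}$ in Lemma 8 are nonincreasing in $j$. After summation by parts, each $a_{i,j}$ therefore has a coefficient in $[0,1]$. On averaging over $i$, we may replace $a_{i,j}$ by $\bar a_j$ at a cost of $o_*(1)$.

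Next use the concavity of $r\mapsto1-e^{-2r}$ to average the rates over workers. With Lemma 4, this gives
$$\mu_{t_k}\le\hat\tau_k+o_*(1),\qquad\hat\tau_k:=1+\alpha\sum_{j\le k}(\bar a_j-\bar a_{j-1})\big(1-e^{-2(r_j+\dots+r_k)}\big). \tag{9}$$
Directly from this definition, $\hat\tau_0=1$ and
$$\hat\tau_k=e^{-2r_k}\hat\tau_{k-1}+(1-e^{-2r_k})\,F(\mu_{t_k-1}). \tag{10}$$

**Proof of Theorem 1.** Take $K=T$, $t_k=k$ and $r_k=b_k\ln2$, so that $1-e^{-2r_k}=\delta_k$. The map $F$ is increasing and Lipschitz. Induction using (9) and (10) gives $\hat\tau_k\le\tau_k+o_*(1)$. The risk is at least $1/\mu_T\ge1/\tau_T-o_*(1)$. Lemma 2 with $\eta\to0$ completes the proof. ∎

**Proof of Theorem 2.** Serialize the messages so that each round carries one bit, and pad the total to $\lfloor ndR\rfloor$ bits. Choose $K$ checkpoints as evenly spaced as possible. Then $r_k=R\ln2/K+o_d(1)$.

Put $\delta=1-4^{-R/K}$ and $\Phi(\tau)=(1-\delta)\tau+\delta F(\tau)$. By (10), $|\hat\tau_k-\hat\tau_{k-1}|\le\delta\alpha/\sigma^2+o_d(1)$. Since $\mu_{t_k-1}\le\mu_{t_k}$, (9) and (10) imply
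$$\hat\tau_k\le\Phi(\hat\tau_{k-1})+\delta^2\alpha^2/\sigma^2+o_*(1).$$
The map $\Phi$ is increasing and $(1+\alpha\delta)$-Lipschitz, and $\delta=O(1/K)$. Hence
$$\hat\tau_K\le\Phi^K(1)+O(1/K)+o_*(1).$$
The iteration of $\Phi$ is Euler's method for (3), so $\Phi^K(1)\to\tau(R)$ as $K\to\infty$. Let $d\to\infty$, $n\to\infty$, $K\to\infty$ and $\eta\to0$, in this order. ∎

## Appendix B. Convergence of DAMPER

### B.1 Proof of Lemma 1

The case $a=0$ is trivial, so condition on $a\ne0$. By rotation invariance, the chosen codeword is
$$\chi\,a/\|a\|+\sqrt{1-\chi^2}\,U,$$
where $U$ is uniform on the unit sphere of $a^\perp$.

For $s\in(0,1)$, a uniform unit vector has inner product at least $s$ with $a/\|a\|$ with probability $(1-s^2)^{d/2+o(d)}$. There are $2^{bd-o(d)}$ independent codewords, so $\chi\to\sqrt\delta$ in probability.

Let $\Gamma=\vartheta U+\vartheta'a/\|a\|$, where $\vartheta$ has the chi distribution with $d-1$ degrees of freedom and $\vartheta'\sim\mathcal N(0,1)$, both drawn independently. Given the past, $\Gamma$ is standard Gaussian, and $\|\Gamma/\sqrt d-U\|=o_P(1)$. Since $\ell=\|a\|+O_P(1)$, the lemma follows. ∎

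### B.2 Proof of Theorem 3

We use the linear case of state evolution with memory [16–19].

**Fact (State evolution).** Let $X\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,1/d)$ entries, with $N/d\to\alpha$. Take finitely many standard Gaussian *seed* vectors in $\mathbb R^d$ and $\mathbb R^N$, independent of each other and of $X$. For constants $A_{tj},B_t$, suppose that
$$e_t=\sum_{j<t}A_{tj}q_j+(\text{fixed combination of seeds}),\qquad p_t=Xe_t-\sum_{j<t}A_{tj}u_j,$$
$$u_t=B_tp_t+(\text{fixed combination of seeds}),\qquad q_t=X^\top u_t-\alpha B_te_t .$$
Then the inner products of these vectors, divided by their dimension, converge in probability to constants $[\cdot,\cdot]$. These satisfy
$$[p_j,p_t]=[e_j,e_t],\qquad[q_j,q_t]=\alpha[u_j,u_t].$$
Each $p_t$ and $q_t$ has limiting inner product zero with every seed of the same dimension.

For any sequence $a_t$, define $\bar a_0=0$ and $\bar a_{t+1}=(1-\delta)\bar a_t+\delta a_t$. Here and below, $\delta=\delta_{t+1}$. Let $s_t=\alpha g(\tau_t)$. Then $\tau_t=1+\bar s_t$. Since $\tau_t\le\tau_\star$, we have $s_t-\bar s_t=F(\tau_t)-\tau_t\ge0$.

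Write $h_{i,t}=X_i^\top\bar u_{i,t}+\nu_{i,t}$ and $\nu_t=\sum_i\nu_{i,t}$. After stacking the workers' vectors, Algorithm 1 reads$$u_t=g(\tau_t)(y-Xx_t+\bar u_t/\tau_t),\qquad\tau_tx_t=X^\top\bar u_t+\overline{(sx)}_t+\nu_t . \tag{11}$$

(Step 1: an ideal recursion.) First consider (11) with $\nu_0=0$ and
$$\nu_{t+1}=(1-\delta)\nu_t+\sqrt{\delta(1-\delta)(s_t-\bar s_t)}\;\Gamma_t, \tag{12}$$
where the $\Gamma_t$ are independent standard Gaussian vectors, independent of $(\theta,X,w)$. Put
$$e_t=\theta-x_t,\quad p_t=Xe_t+\bar u_t/\tau_t,\quad q_t=X^\top u_t-s_te_t,\quad z_t=\bar q_t+\nu_t.$$
Then $e_t=(\theta-z_t)/\tau_t$ and $u_t=g(\tau_t)(p_t+\sigma w)$. So the Fact applies, with seeds $\theta$, $w$ and the $\Gamma_t$.

We prove by induction on $t$ that $[z_j,z_k]=\bar s_j$ for $j\le k\le t$. This is clear for $t=0$. Assuming it for $t$, we obtain successively, for $j\le k\le t$,
$$[e_j,e_k]=\frac{1+\bar s_j}{\tau_j\tau_k}=\frac1{\tau_k},\qquad[u_j,u_k]=g(\tau_j),\qquad[q_j,q_k]=s_j .$$
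Since $\nu_j$ is a combination of seeds, $[z_j,q_t]=[\bar q_j,q_t]=\bar s_j$. Thus
$$[z_j,q_t-z_t]=0,\qquad[q_t-z_t,q_t-z_t]=s_t-\bar s_t . \tag{13}$$
Now
$$z_{t+1}=z_t+\delta(q_t-z_t)+\sqrt{\delta(1-\delta)(s_t-\bar s_t)}\,\Gamma_t.$$
It follows that $[z_j,z_{t+1}]=\bar s_j$ for $j\le t$, and that $[z_{t+1},z_{t+1}]=\bar s_t+\delta(s_t-\bar s_t)=\bar s_{t+1}$. This completes the induction.

In particular, $\|x_T-\theta\|^2/d\to1/\tau_T$ in probability. Also, (13) and the Fact give
$$\big(\|u_t-\bar u_t\|^2+\|\nu_t\|^2\big)/d\to s_t-\bar s_t . \tag{14}$$

(Step 2: the actual algorithm.) The compressor of worker $i$ receives
$$a_{i,t}=X_i^\top(u_{i,t}-\bar u_{i,t})-\nu_{i,t}.$$
For fixed $n$, induction shows that all iterates have norm $O_P(\sqrt d)$. Lemma 1 gives
$$\nu_{i,t+1}=(1-\delta)\nu_{i,t}+\sqrt{\delta(1-\delta)/d}\;\|a_{i,t}\|\,\Gamma_{i,t}+o_P(\sqrt d), \tag{15}$$
where the $\Gamma_{i,t}$ are independent standard Gaussian vectors, independent of the data.

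Let $\Gamma_t=\sum_i\|a_{i,t}\|\Gamma_{i,t}\big/(\sum_i\|a_{i,t}\|^2)^{1/2}$, or $\Gamma_t=\Gamma_{1,t}$ if the denominator vanishes. Given the past, this vector is standard Gaussian. Summing (15) over $i$ gives (12), up to $o_P(\sqrt d)$, with $s_t-\bar s_t$ replaced by $\sum_i\|a_{i,t}\|^2/d$.

By (15), $\nu_{i,t}$ is, up to $o_P(\sqrt d)$, a combination of the finitely many $\Gamma_{i,j}$ with $O_P(1)$ coefficients. Therefore
$$\|X_i\nu_{i,t}\|^2=\tfrac md\|\nu_{i,t}\|^2+o_P(d),\qquad\nu_{i,t}\cdot\nu_{l,t}=o_P(d)\quad(i\ne l).$$
Moreover, $\|X_iX_i^\top-I\|_{\rm op}=O(n^{-1/2})$ with probability tending to one. Expanding the squares and applying Cauchy–Schwarz to the cross terms yields
$$\sum_i\|a_{i,t}\|^2=\big(1+O(n^{-1/2})\big)\big(\|u_t-\bar u_t\|^2+\|\nu_t\|^2\big)+o_P(d). \tag{16}$$

Run the ideal recursion with the same data and the same $\Gamma_t$. Call a vector *small* if, for every $\varepsilon>0$ and all sufficiently large $n$, its norm is at most $\varepsilon\sqrt d$ with probability tending to one as $d\to\infty$.

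Suppose the two runs differ by small vectors up to time $t$. By (14) and (16), their noise amplitudes agree in the limit, so their values of $\nu_{t+1}$ differ by a small vector. The equations (11) are linear, and $\|X\|_{\rm op}\le2+\sqrt\alpha$ with probability tending to one. Hence the same holds for $x_{t+1}$ and $u_{t+1}$.

By induction, $\|x_T-\theta\|^2/d$ converges in probability to $1/\tau_T$ in the iterated limit. Since $\|x_T\|^2/d$ converges to $1-1/\tau_T$, the final projection is inactive with probability tending to one. It also makes the loss uniformly integrable, so the risk converges to $1/\tau_T$.

With Theorem 1, this proves the first identity of Theorem 3. For the second, take $b_t=R/T$, let $T\to\infty$ so that $\tau_T\to\tau(R)$, and use Theorem 2. ∎

### B.3 Proofs of Corollaries 1 and 2

Let $p=1+\sigma^2\tau_\star$. The equation $F(\tau_\star)=\tau_\star$ is equivalent to $(p-1)(p-\alpha)=\sigma^2p$, so $p>\max\{1,\alpha\}$. The number $\varrho=\sqrt\alpha/p\in(0,1)$ then satisfies $\varrho+1/\varrho=(1+\alpha+\sigma^2)/\sqrt\alpha$. It follows that
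$$\kappa=\Big(\frac{1+\varrho}{1-\varrho}\Big)^2,\qquad F'(\tau_\star)=\varrho^2,\qquad1-\varrho^2=\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}.$$

The other root of $F(\tau)=\tau$ is $\tau_-=-1/(\sigma^2\tau_\star)$. Partial fractions give
$$\frac1{F(\tau)-\tau}=\frac1{1-\varrho^2}\Big(\frac1{\tau_\star-\tau}+\frac{\varrho^2}{\tau-\tau_-}\Big).$$
Integrating (3) proves Corollary 1.

By (1), risk $1/\tau$ corresponds to relative optimization error
$$\epsilon=\frac{\tau_\star-\tau}{\tau(\tau_\star-1)}.$$
Since $1\le\tau\le\tau_\star$, part 1 of Corollary 2 follows from Corollary 1.

For part 2, the iterates of the smooth, strictly increasing map $\tau\mapsto(1-\delta)\tau+\delta F(\tau)$ increase to $\tau_\star$. The derivative of the map there is $\psi=1-\delta(1-\varrho^2)\in(0,1)$. Hence
$$\tau_\star-\tau_{t+1}=(\tau_\star-\tau_t)\big(\psi+O(\tau_\star-\tau_t)\big).$$
The gaps decay geometrically, so the correction terms are summable. Therefore $\tau_\star-\tau_T=\Theta(\psi^T)$. ∎
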